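\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Sharp Degree Condition for Second-Order Consensus with Polynomial Couplings under Slow Jointly Connected Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines which degrees of polynomial couplings give second-order consensus tracking when undirected, jointly connected graphs switch slowly. The leader has constant velocity, the position coupling is an odd coercive gradient of degree $p$, and the velocity coupling is a strongly monotone map of degree $r$, both with nondegenerate leading terms. For double integrators, slow switching guarantees global consensus on every finite family of graphs if and only if $1<r\le p$ or $p=r=1$. In these cases a dwell time logarithmic in the length of the connectivity window suffices, and this order is optimal. If $1<r<p$, the errors are ultimately bounded for every positive dwell time. We also study a recent error model in which the position coupling enters the kinematics. For scalar couplings with positive derivatives, every nonlinear position coupling then admits a network with a nonzero periodic solution at all large dwell times. Hence the consensus theorem stated for that model does not hold, and a lower bound on the dwell time cannot restore it.
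\end{abstract}

\begin{IEEEkeywords}
Second-order consensus, polynomial coupling functions, jointly connected topology, dwell time, multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}

Many multi-agent systems (MASs) must coordinate over networks that are disconnected at every instant. For single integrators, it is enough that the graphs be jointly connected over windows of bounded length \cite{JLM}. Double integrators are harder. A group that has lost contact with the leader drifts away, and its distance is converted into velocity when contact resumes.

For linear protocols, this difficulty can be overcome by a suitable gain. A single intermittently controlled double integrator was stabilized in \cite{CCLS}. Wang \emph{et al.} \cite{WZF} treated leaderless networks through products of projections onto Laplacian kernels, and Chen \emph{et al.} \cite{CLH} recently obtained the leader-following counterpart. Nonlinear second-order protocols have been analyzed on fixed graphs in \cite{ADSJ}, and with time-varying performance bounds on jointly connected graphs in \cite{PPC}.

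Zhang, Wang and Wang \cite{ZWW} proposed to synthesize a polynomial position coupling $h_1$ and a polynomial velocity coupling $h_2$ by sum-of-squares (SOS) programming, with the two degrees chosen by the designer. Their Theorem~2 asserts second-order consensus under joint connectivity. However, the Lyapunov function in its proof contains the weights of the current graph, so it can jump upward at a switch. The usual remedy for such jumps is to switch slowly. This leads to our question: \emph{for which degrees $p=\deg h_1$ and $r=\deg h_2$ does slow switching guarantee global consensus?} The linear theory does not decide this, because the rate at which a group of agents relaxes now depends on its spread and on its common velocity.

In this article, we answer the question under nondegeneracy assumptions on the couplings. First, for double integrators, the answer is
\begin{align}
1<r\le p\qquad\text{or}\qquad p=r=1. \label{deg}
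\end{align}
Thus a cubic position coupling works with a cubic velocity coupling, and fails with a linear or a quintic one. Under \eqref{deg}, a dwell time of order $\ln T$ suffices for connectivity windows of length $T$, and this order cannot be lowered. Equivalently, any prescribed dwell time can be handled by a large gain, which extends the double-integrator case of \cite{CLH} to couplings that are not globally Lipschitz. Second, in the error model written in \cite{ZWW}, the derivative of the position error is $h_1$ of the velocity error. For this model and scalar agents, only $p=r=1$ works. The cause is that an isolated group starting from rest can meet outside the convex hull of its initial positions.

Several tools come from earlier work. The reduction to products of projections follows \cite{WZF,CLH}. Lemma~\ref{lem:proj} is an explicit version, for averaging projections, of the boundedness and summability results in \cite{Meshulam,GT}. Lemma~\ref{lem:half} uses the multiplier technique associated with Nakao \cite{Nakao}. For time-invariant damped oscillators, the range $1<r<p$ is known to give bounds independent of the initial state \cite{Souplet,GGH}. Here we need the dependence of such bounds on the common velocity of a group, as well as the endpoint $r=p$.

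Section~\ref{sec:pre} states the problem, and Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\emph{Notations}: $|\cdot|$ is the Euclidean norm. For $u=(u_1,\ldots,u_N)\in(\mathbb{R}^n)^N$, let $\|u\|=\max_i|u_i|$ and $\|u\|_1=\sum_i|u_i|$. These norms are dual, and $\|\cdot\|$ also denotes the induced operator norm. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the couplings and the graphs; a subscript marks a further dependence. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Preliminaries}
\label{sec:pre}

We consider finite families of undirected graphs on $\{0,1,\ldots,N\}$ with weights $A_{ij}=A_{ji}\ge0$. Node $0$ is the leader. Graphs are \emph{jointly connected} if their union is connected.

\begin{definition}
For $0<\tau\le T$, a switching signal $\sigma$ belongs to $\cS(\tau,T)$ if $[0,\infty)$ splits into windows of length at most $T$ with two properties. Each window splits into subintervals of length at least $\tau$ on which $\sigma$ is constant, and the graphs used in each window are jointly connected.
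\end{definition}

The leader has position $z_0$ and constant velocity $v_\gamma$. The followers obey $\ddot z_i=u_i\in\mathbb{R}^n$ with the protocol of \cite{ZWW},
\[
u_i=\sum_{j=0}^N A_{ij}^\sigma\big[h_1(z_j-z_i)+h_2(\dot z_j)-h_2(\dot z_i)\big].
\]
Put $f=h_1$ and $h(v)=h_2(v_\gamma+v)-h_2(v_\gamma)$, so that $h(0)=0$. The errors $x_i=z_i-z_0$ and $v_i=\dot z_i-v_\gamma$ satisfy $x_0=v_0=0$ and
\begin{align}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=0}^N A_{ij}^\sigma\big[f(x_j-x_i)+h(v_j)-h(v_i)\big],\qquad i=1,\ldots,N. \label{DI}
\end{align}
The error model analyzed in \cite{ZWW} differs in its first equation:
\begin{align}
\dot x_i=f(v_i),\qquad \dot v_i=\sum_{j=0}^N A_{ij}^\sigma\big[f(x_j-x_i)+h(v_j)-h(v_i)\big],\qquad i=1,\ldots,N. \label{NK}
\end{align}

\begin{definition}
System \eqref{DI} or \eqref{NK} \emph{achieves consensus under slow switching} if the following holds. For every $N$, every finite family of graphs and every $M\ge1$, there is $\tau_0$ such that all solutions tend to zero whenever $\tau\ge\tau_0$ and $\sigma\in\cS(\tau,M\tau)$.
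\end{definition}

Each graph defines an orthogonal projection $\Pi$ of $(\mathbb{R}^n)^N$. It sets the entries in the component of the leader to zero, and replaces the entries in every other component by their average. For a sequence of such projections, let $\Phi_{k,j}=\Pi_{k-1}\cdots\Pi_j$ and $\Phi_{k,k}=I$. Clearly $\|\Phi_{k,j}\|\le1$.

\begin{lemma}\label{lem:proj}
(i) If $\Pi_jw^j=0$ for $0\le j<k$, then $\big\|\sum_{j<k}\Phi_{k,j+1}w^j\big\|\le2N\max_j\|w^j\|$.

(ii) If the graphs of $\Pi_0,\ldots,\Pi_{k-1}$ split into $q$ consecutive jointly connected groups, then $\|\Phi_{k,0}\|\le2\big(1-\frac1{4N^2}\big)^q$.
\end{lemma}

\emph{Proof:} Let $\Lambda(u)=\sum_{1\le i<l\le N}|u_i-u_l|+N\|u\|_1$, so that $N\|u\|_1\le\Lambda(u)\le2N\|u\|_1$. We claim that
\begin{align}
\Lambda(u)-\Lambda(\Pi u)\ge\|u-\Pi u\|_1. \label{pot}
\end{align}
Treat one component $S$ at a time. By convexity, averaging over $S$ increases neither $\|u\|_1$ nor $\sum_{i\in S}|u_i-u_l|$ for $l\notin S$. It removes the sum over pairs inside $S$, which is at least $\sum_{i\in S}|u_i-\bar u|$, where $\bar u$ is the average. Setting an entry $u_i$ to zero lowers $N\|u\|_1$ by $N|u_i|$ and raises the sum over pairs by at most $(N-1)|u_i|$. This proves \eqref{pot}.

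Given $u$, put $u^k=u$ and $u^j=\Pi_ju^{j+1}=\Phi_{k,j}^\top u$. By \eqref{pot}, $\sum_j\|u^{j+1}-u^j\|_1\le2N\|u\|_1$. Since $u^\top\Phi_{k,j+1}w^j=(u^{j+1}-u^j)^\top w^j$, part (i) follows by duality.

Now let $\hat u$ be the vector with which this backward recursion enters a jointly connected group. Let $\Delta_i$ be the total distance traveled by entry $i$ in that group, with $\hat u_0=0$ and $\Delta_0=0$. The two ends of any edge $\{i,l\}$ of the union agree at some step, so $|\hat u_i-\hat u_l|\le\Delta_i+\Delta_l$. Summing along a path to the leader gives $|\hat u_i|\le2\sum_l\Delta_l$, whence $\Lambda(\hat u)\le4N^2\sum_l\Delta_l$. By \eqref{pot}, each group multiplies $\Lambda$ by at most $1-1/(4N^2)$. Duality gives (ii). \done

\section{Main Results}
\label{sec:main}

We first prove that \eqref{deg} is sufficient for system \eqref{DI}, then that it is necessary. System \eqref{NK} is treated last.

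\subsection{Consensus Criteria for Double Integrators}
\label{sec:suff}

\begin{assumption}\label{as1}
The maps $f,h:\mathbb{R}^n\to\mathbb{R}^n$ are polynomials of degrees $p,r\ge1$, and $f=\nabla U$ for an even polynomial $U$ with $U(0)=0$. There is $c_0>0$ such that, for all $a,b\in\mathbb{R}^n$,
\begin{align}
a^\top f(a)&\ge c_0\big(|a|^2+|a|^{p+1}\big), \label{af}\\
(a-b)^\top\big(h(a)-h(b)\big)&\ge c_0(1+|a|+|b|)^{r-1}|a-b|^2. \label{ah}
\end{align}
\end{assumption}

\begin{remark}\label{rem:sos}
Both degrees are then odd. Up to the value of $c_0$, condition \eqref{ah} holds for $h$ if and only if it holds for $h_2$. By integration along a segment, it follows from the Jacobian bound $d^\top\partial h_2(a)d\ge c(1+|a|^{r-1})|d|^2$. This bound and \eqref{af} are linear in the coefficients of the couplings, so their SOS versions are convex constraints. For $n=1$, Assumption~\ref{as1} holds whenever $f$ is odd and $f',h'>0$ on $\mathbb{R}$.
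\end{remark}

We begin with one component of a fixed graph. Let $\bar x,\bar v$ be the averages over the component, or zero if it contains the leader. Then $\bar v$ is constant and $\dot{\bar x}=\bar v$. The deviations $y_i=x_i-\bar x$ and $w_i=v_i-\bar v$ of its followers satisfy
\[
\dot y=w,\qquad\dot w=-F-R,\qquad F_i=\sum_jA_{ij}f(y_i-y_j),\qquad R_i=\sum_jA_{ij}\big(h(v_i)-h(v_j)\big).
\]
With $W=\sum_{i<j}A_{ij}U(y_i-y_j)$, summed over the edges of the component, define
\[
E=\tfrac12|w|^2+W,\qquad D=w^\top R=-\dot E,\qquad B=(1+|\bar v|)^{r-1},\qquad\psi(s)=s^2+s^{p+1}.
\]
Connectivity and Assumption~\ref{as1} give
\begin{align}
&W\asymp y^\top F\asymp\psi(|y|), && |F|\le C\big(|y|+|y|^p\big), \label{estF}\\
&D\asymp\big(B+|w|^{r-1}\big)|w|^2, && |R|\le C\big(B+|w|^{r-1}\big)|w|. \label{estR}
\end{align}
For the lower bound on $D$, choose an edge with $|v_i-v_j|\ge c|w|$. Since $|\bar v|\le|v_i|+|w|$, this edge has $1+|v_i|+|v_j|\ge c(1+|\bar v|+|w|)$, and \eqref{ah} applies. In particular $E$ is nonincreasing, so solutions of \eqref{DI} exist for all $t\ge0$. We shall also use
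\begin{align}
\tfrac{d}{dt}\,y^\top w&=|w|^2-y^\top F-y^\top R, \label{vir}\\
\tfrac{d}{dt}|w|&\le|F|-c\big(B+|w|^{r-1}\big)|w|\qquad(w\ne0). \label{speed}
\end{align}

\begin{lemma}\label{lem:half}
Let Assumption~\ref{as1} hold. Let $\cE>0$ and $Y=\min\{\cE^{1/2},\cE^{1/(p+1)}\}$. If $\cE/2\le E\le\cE$ on an interval of length $\ell$, then
\begin{align}
\ell\le C\Big[\min\{1,\cE^{-(r-1)/2}\}+\frac{Y}{\cE^{1/2}}+\frac{BY^2}{\cE}+\Big(\frac{Y^{r+1}}{\cE}\Big)^{1/r}\Big]. \label{half}
\end{align}
\end{lemma}

\emph{Proof:} On the interval, $|y|\le CY$, $|w|\le C\cE^{1/2}$ and $\int D\le\cE$. By \eqref{estR}, $\int|w|^2\le C\cE/B$ and $\int|w|^{r+1}\le C\cE$. Integrate \eqref{vir}, and use $E\le C(|w|^2+y^\top F)$ and H\"older's inequality:
\begin{align*}
\ell\cE&\le C\Big[\int|w|^2+Y\cE^{1/2}+Y\int|R|\Big]\\
&\le C\Big[\min\big\{\cE,\ell^{\frac{r-1}{r+1}}\cE^{\frac2{r+1}}\big\}+Y\cE^{1/2}+Y(B\ell\cE)^{1/2}+Y\ell^{\frac1{r+1}}\cE^{\frac r{r+1}}\Big].
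\end{align*}
One of the last four terms is at least $c\ell\cE$. Solving for $\ell$ gives the corresponding term of \eqref{half}. \done

A fast-moving component has large $B$ and may relax very slowly. The next lemma shows that its deviations nevertheless become small \emph{relative to} $|\bar v|$.

\begin{lemma}\label{lem:relax}
Let Assumption~\ref{as1} hold, and put $\rho=|y|+|w|$.

(i) If $1<r<p$ and $\tau>0$, then $\rho(t)\le C_\tau(1+|\bar v|)^{(r-1)/(p-1)}$ for all $t\ge\tau$.

(ii) If \eqref{deg} holds, then for each $\delta\in(0,1]$ there is $\lambda\in(0,1]$, independent of the solution, such that
\[
\rho(t)\le C\big(e^{-\lambda t}\rho(0)+\delta|\bar v|\big),\qquad t\ge2.
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

\emph{Proof:} (i) Put $b=B^{1/(p-1)}\ge1$. Since $1<r<p$, there is $\theta>0$ such that each term in \eqref{half} is at most $(b^{p+1}/\cE)^\theta$ when $\cE\ge b^{p+1}$. Sum over the levels $\cE=2^jKb^{p+1}$, $j\ge1$, where $K\ge1$. The time during which $E>Kb^{p+1}$ is then at most $CK^{-\theta}$. Hence $E(t)\le C_\tau b^{p+1}$ for $t\ge\tau/2$. For these times,
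\[
|y|\le C_\tau b,\qquad|F|\le C_\tau B|y|,\qquad|w|\le C_\tau b^{(p+1)/2}.
\]
Integrating \eqref{speed} over $I=[t-\tau/2,t]$, where $t\ge\tau$, and using $B=b^{p-1}$, we get
\begin{align}
|w(t)|\le C_\tau e^{-cB\tau/2}b^{(p+1)/2}+C_\tau\sup_I|y|\le C_\tau\big(1+\sup_I|y|\big). \label{smooth}
\end{align}
Thus $\rho(t)\le C_\tau b$.

(ii) If $p=r=1$, then \eqref{half} gives $\ell\le C$, so $E\asymp\rho^2$ decays exponentially. Let $1<r\le p$. We first note that
\begin{align}
|w(t)|\le CS(t),\qquad S(t)=1+\sup_{[t-1,t]}|y|,\qquad t\ge2. \label{smooth2}
\end{align}
For $r<p$, this is \eqref{smooth} with $\tau=2$. For $r=p$, \eqref{speed} gives $\frac d{dt}|w|\le-c|w|^p$ on $[t-1,t]$ whenever $|w|\ge CS(t)$. Since $p>1$, this implies \eqref{smooth2} for any value of $w(t-1)$.

Because $r\le p$, the first, second and fourth terms of \eqref{half} are at most $1$. Moreover, $B\le C(1+|\bar v|^{p-1})$ and $Y^2/\cE=\min\{1,\cE^{-(p-1)/(p+1)}\}$. Hence $\ell\le C\delta^{1-p}$ whenever $\cE\ge(\delta|\bar v|)^{p+1}$. For some $\lambda=\lambda(\delta)\in(0,1]$, it follows that
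\[
E(t)\le2e^{-(p+1)\lambda t}E(0)+(\delta|\bar v|)^{p+1}\le C\psi(\eta(t)),\qquad\eta(t)=e^{-\lambda t}\rho(0)+\delta|\bar v|.
\]
Here we used $E(0)\le C\psi(\rho(0))$ and $\vartheta^{p+1}\psi(s)\le\psi(\vartheta s)$ for $0\le\vartheta\le1$. By \eqref{estF}, $|y|\le C\eta$ at all times. If $\eta(t)\le1$, the energy bound also gives $|w(t)|\le C\eta(t)$. If $\eta(t)>1$, the same follows from \eqref{smooth2}, since $\eta(t-1)\le e\,\eta(t)$. \done

\begin{theorem}\label{th:suff}
Consider system \eqref{DI} under Assumption~\ref{as1}, with a finite family of graphs.

(i) Suppose that \eqref{deg} holds. There are $C_*,c_*>0$, with $c_*$ depending only on $N$, such that if
\begin{align}
\tau\ge C_*\ln(2+T) \label{dwell}
\end{align}
and $\sigma\in\cS(\tau,T)$, then every solution satisfies $|x(t)|+|v(t)|=O(e^{-c_*t/T})$.

(ii) Suppose that $1<r<p$. For all $0<\tau\le T$ there is $C_{\tau,T}$ such that every solution with $\sigma\in\cS(\tau,T)$ satisfies $\limsup_{t\to\infty}(|x(t)|+|v(t)|)\le C_{\tau,T}$.
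\end{theorem}

\emph{Proof:} Let $(x^k,v^k)$ be the state at the start of the $k$-th subinterval, $\ell_k$ its length, and $\Pi_k$ the projection of its graph. Let $y^k,w^k$ collect the deviations of all components at its end. Then
\begin{align}
x^{k+1}=\Pi_kx^k+\ell_k\Pi_kv^k+y^k,\qquad v^{k+1}=\Pi_kv^k+w^k,\qquad\Pi_ky^k=\Pi_kw^k=0. \label{rec}
\end{align}
Choose $q$ with $2(1-1/(4N^2))^q\le1/8$, and set
\[
L=8q(1+T),\qquad\chi_k=\max\{\|x^k\|/L,\ \|v^k\|\}.
\]
Consider a block of $q$ consecutive windows. Number its subintervals $0,\ldots,K-1$, and let $S=\max_{0\le k\le K}\chi_k$.

(i) For $\tau\ge2$, Lemma~\ref{lem:relax}(ii) bounds $\|y^k\|$ and $\|w^k\|$ by $C_1(Le^{-\lambda\tau}+\delta)S$, where $C_1\ge1$ is independent of $\delta$. Fix $\delta=1/(32NC_1)$, which fixes $\lambda$. If $C_*$ is large, then \eqref{dwell} implies $\tau\ge2$ and $Le^{-\lambda\tau}\le\delta$. Consequently,
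\begin{align}
\|y^k\|,\ \|w^k\|\le S/(16N). \label{small}
\end{align}
Solve \eqref{rec}, and apply Lemma~\ref{lem:proj}(i) and $\sum_k\ell_k\le qT$. For $k\le K$ this gives
\[
\|v^k-\Phi_{k,0}v^0\|\le S/8,\qquad\|x^k-\Phi_{k,0}x^0\|\le qTS+S/8\le LS/4.
\]
Hence $\chi_k\le\|\Phi_{k,0}\|\chi_0+S/4$, and so $S\le4\chi_0/3$. By Lemma~\ref{lem:proj}(ii),
\[
\chi_K\le\chi_0/8+\chi_0/3\le\chi_0/2.
\]
Thus $\chi_k$ is at least halved over each block, and a block lasts at most $qT$. Inside a subinterval, each component has nonincreasing $E$ and constant $\bar v$, and $\bar x$ moves by at most $T|\bar v|$. The state there is therefore at most $C_T\chi_k$ once $\chi_k\le1$. This proves (i) with $c_*=(\ln2)/q$.

(ii) The exponent in Lemma~\ref{lem:relax}(i) is less than one. So, for every $\tau>0$, \eqref{small} holds with $C_\tau$ added to its right side. The same computation gives $S\le4\chi_0/3+C_\tau$ and $\chi_K\le\chi_0/2+C_\tau$. Hence $\limsup_k\chi_k\le C_\tau$, and the energy again bounds the state inside the subintervals. \done

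\begin{remark}\label{rem:gain}
A large gain can replace a large dwell time. For $k>0$, use the couplings $kf(k\,\cdot)$ and $kh$. In the variables $(kx,v)$ and the time $kt$, the closed loop is \eqref{DI} with a signal in $\cS(k\tau,kT)$. Under \eqref{deg}, global consensus therefore holds on any prescribed class $\cS(\tau,T)$ once $k\tau\ge C_*\ln(2+kT)$.
\end{remark}

\subsection{Necessity of the Degree and Dwell-Time Conditions}

All obstructions for system \eqref{DI} already occur with one follower.

\begin{theorem}\label{th:nec}
Consider system \eqref{DI} under Assumption~\ref{as1}, with $N=1$ and a link of unit weight that is switched on and off.

(i) If $r=1<p$, then for every $\tau>0$ some $\sigma\in\cS(\tau,3\tau)$ has an unbounded solution.

(ii) If $r>p$, there is $M$ such that, for all large $\tau$, some $\sigma\in\cS(\tau,M\tau)$ has a solution that does not tend to zero.

(iii) For any $p,r$, there is $C$ such that, for all large $\tau$, some $\sigma\in\cS(\tau,e^{C\tau})$ has a solution that does not tend to zero.
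\end{theorem}

\emph{Proof:} Write $E=\frac12|v|^2+U(x)$ in both modes. When the link is on, the estimates of Section~\ref{sec:suff} apply with $y=x$, $w=v$ and $B=1$. When it is off, $v$ is constant and $\dot E=f(x)^\top v$. In each case we construct an on--off cycle that can be repeated indefinitely.

(i) Start with $E=\cE$ large and the link on. Since $D\le C|v|^2\le CE$, we have $c_\tau\cE\le E\le\cE$ on $[0,2\tau]$. Integrating \eqref{vir} over $[\tau,2\tau]$ gives
\[
c_\tau\cE\le\int_\tau^{2\tau}|v|^2dt+C_\tau\cE^{\frac1{p+1}+\frac12}.
\]
The last exponent is less than one. So $|v|\ge c_\tau\cE^{1/2}$ at some instant of $[\tau,2\tau]$. At that instant, cut the link for a time $\tau$. Afterwards $|x|\ge c_\tau\cE^{1/2}-C\cE^{1/(p+1)}$, and hence $E\ge c_\tau\cE^{(p+1)/2}\ge2\cE$.

(ii) For large $b$, put $\cE=b^{p+1}$ and $\ell_0=b^{1-p/r}$. While $E\le\cE$, we have $|x|\le Cb$ and $|f(x)|\le Cb^p$. By \eqref{speed}, the bound $|v|\le Kb^{p/r}$ is then preserved in both modes, for a large constant $K$ independent of $b$. Under these bounds, in both modes,
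\begin{align}
|\dot E|\le Cb^{p+p/r}=C\cE/\ell_0. \label{slowE}
\end{align}
Start with $E=\cE$, $|v|\le Kb^{p/r}$ and the link on. By Lemma~\ref{lem:half}, $E$ reaches $\cE/4$ within a time $C\ell_0$. So at some instant with $\cE/4\le E\le\cE/2$ we have $D\ge c\cE/\ell_0=cb^{p(r+1)/r}$, and hence $|v|\ge cb^{p/r}$. Cut the link at that instant, and restore it when $E$ first returns to $\cE$. This takes at most $Cb/|v|\le C\ell_0$. Each phase changes $E$ by at least $\cE/2$, so by \eqref{slowE} it lasts at least $c\ell_0$. Since $r>p$, we can choose $b$ with $c\ell_0=\tau$ for every large $\tau$.

(iii) Start with $E=1$ and the link on. On $\{E\le1\}$ we have $D\le C|v|^2\le CE$, and Lemma~\ref{lem:half} bounds every halving time by $C$. Thus $e^{-Ct}\le E(t)\le2e^{-ct}$. During the halving that begins at time $\tau$, there is an instant with $D\ge cE$. At this instant $|v|\ge ce^{-C\tau}$ and $|x|+|v|\le Ce^{-c\tau}$. Cut the link until $E$ first returns to $1$. For large $\tau$, this takes at least $\tau$ and at most $C/|v|\le Ce^{C\tau}$. \done

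Part (iii) shows that the order $\ln T$ in \eqref{dwell} is optimal. Since \eqref{dwell} holds for $T=M\tau$ and all large $\tau$, the two theorems give the following classification.

\begin{corollary}\label{cor:DI}
Under Assumption~\ref{as1}, system \eqref{DI} achieves consensus under slow switching if and only if $1<r\le p$ or $p=r=1$.
\end{corollary}

\subsection{The Error Model with Nonlinear Kinematics}

We now turn to system \eqref{NK}.

\begin{assumption}\label{as2}
The agents are scalar, $f$ and $h$ are polynomials with $f',h'>0$ on $\mathbb{R}$, and $f$ is odd.
\end{assumption}

As before, let $U'=f$ and $U(0)=0$. On a fixed graph the model behaves well.

\begin{lemma}\label{lem:fixed}
Under Assumption~\ref{as2}, consider \eqref{NK} on one component of a fixed graph. Then $\bar v$ is constant. For each bounded set of initial states there are $C,\lambda>0$ such that $|x_i-x_j|+|v_i-\bar v|\le Ce^{-\lambda t}$ for all nodes $i,j$ of the component.
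\end{lemma}

\emph{Proof:} The velocity equation is unchanged, so $\bar v$ is constant. With $y,w,W$ as before, let $E=W+\sum_i[U(v_i)-U(\bar v)-f(\bar v)w_i]$. The positive polynomials $f'$ and $h'$ are bounded away from zero. Hence $E\ge c(|y|^2+|w|^2)$ and
\[
\dot E=-\sum_{i<j}A_{ij}\big(f(v_i)-f(v_j)\big)\big(h(v_i)-h(v_j)\big)\le-c|w|^2.
\]
So $y$ and $v$ stay in a bounded set. There $E\asymp|y|^2+|w|^2$ and $|\dot y|+|R|\le C|w|$, which gives $\frac d{dt}y^\top w\le C|w|^2-c|y|^2$. Thus $E+\vartheta y^\top w$ decays exponentially for small $\vartheta>0$. \done

In particular, a component with $\bar v=0$ converges to a single point, which we call its \emph{meeting point}.

Fix $a>0$ and an integer $m\ge1$, and put $\mu=1/m$. Take $N=3m+2$ followers: a set $P$ of $m$ agents, two agents labeled $2$ and $3$, and a set $Q$ of $2m$ agents. Define three graphs.
\begin{itemize}
\item $\G_1$ has one edge, of unit weight, between the leader and agent $3$.
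\item $\G_2$ has one edge, of unit weight, between agents $2$ and $3$.
\item $\G_3$ joins every agent of $P$ to agent $2$ with weight $a$, agent $2$ to agent $3$ with weight $ma$, and every agent of $Q$ to agent $3$ with weight $a/2$.
\end{itemize}
Their union is a tree. We work in the invariant subspace where all agents of $P$ share one state $(x_1,v_1)$ and all agents of $Q$ share one state $(x_4,v_4)$. For $j=1,2,3$, put $d_j=x_{j+1}-x_j$ and $\phi_j=f(d_j)+h(v_{j+1})-h(v_j)$. Under $\G_3$,
\begin{align}
\dot x_i=f(v_i),\quad\dot v_1=a\phi_1,\quad\mu\dot v_2=a(\phi_2-\phi_1),\quad\mu\dot v_3=a(\phi_3-\phi_2),\quad2\dot v_4=-a\phi_3. \label{chain}
\end{align}
Let $X(\varepsilon)$ be the meeting point of \eqref{chain} started from rest at $x=(0,\varepsilon,2\varepsilon,0)$. The next lemma shows that it can be negative although all initial positions are nonnegative.

\begin{lemma}\label{lem:meet}
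Let Assumption~\ref{as2} hold with $\deg f>1$. There are $a$, $m$ and $0<\varepsilon_1<\varepsilon_2$ such that $X(\varepsilon_1)>0>X(\varepsilon_2)$.
\end{lemma}

\emph{Proof:} Write $f(u)=\alpha u+\tilde f(u)$ with $\tilde f(u)=\kappa u^s+O(u^{s+2})$, where $\kappa\ne0$ and $s\ge3$ is odd. Put $\beta=h'(0)$ and $\omega=\alpha^2/\beta$. Along the solution, $v_1+\mu v_2+\mu v_3+2v_4=0$. Integrating the derivative of $x_1+\mu x_2+\mu x_3+2x_4$ therefore gives
\begin{align}
(3+2\mu)X(\varepsilon)=3\mu\varepsilon+\int_0^\infty\big[\tilde f(v_1)+\mu\tilde f(v_2)+\mu\tilde f(v_3)+2\tilde f(v_4)\big]dt. \label{X}
\end{align}
Below, constants may depend on $a$, but not on $\mu$ or $\varepsilon$.

\emph{Step 1: the limit $\mu\to0$.} Eliminate $v_4=-(v_1+\mu v_2+\mu v_3)/2$. Then \eqref{chain} is singularly perturbed, with slow state $\xi=(d_1,d_2,d_3,v_1)$ and fast state $(v_2,v_3)$. At $\mu=0$, the equations $\phi_1=\phi_2=\phi_3$ have a smooth solution $(v_2,v_3)=H(\xi)$ with $H(0)=0$, because $h$ is a diffeomorphism. In the reduced system, write $\nu=v_1$ and $Z=d_1+d_2+d_3$. Then
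\begin{align}
\dot Z=-f(\nu)-f(\nu/2),\qquad\dot\nu=\frac a3\Big[\alpha Z+h(-\nu/2)-h(\nu)+\sum_j\tilde f(d_j)\Big]. \label{red}
\end{align}
The linearization of the reduced system at zero is
\begin{align}
\dot Z=-\tfrac32\alpha\nu,\qquad\dot\nu=\tfrac a3\big(\alpha Z-\tfrac32\beta\nu\big),\qquad\dot d_j=-\omega d_j+\tfrac{\alpha}{3\beta}\big(\alpha Z-\tfrac32\beta\nu\big). \label{lin}
\end{align}
Its matrix $J_1$ has characteristic polynomial $(z+\omega)^2\big(z^2+\frac{a\beta}2(z+\omega)\big)$, so it is Hurwitz. The fast Jacobian $J_2=-a\beta\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$ is also Hurwitz.

We now use the standard argument of \cite[Ch.~11]{Khalil}. With $\zeta=(v_2,v_3)-H(\xi)$, near zero we have
\[
\dot\xi=J_1\xi+O\big(|\xi|^2+|\zeta|+\mu|\xi|\big),\qquad\mu\dot\zeta=J_2\zeta+O\big((|\zeta|+\mu)(|\xi|+|\zeta|)\big).
\]
Let $P_iJ_i+J_i^\top P_i=-I$. In a fixed small ball and for small $\mu$, the derivative of $\xi^\top P_1\xi+\zeta^\top P_2\zeta$ is at most $-\frac12|\xi|^2-\frac1{2\mu}|\zeta|^2+C|\xi||\zeta|$. Hence, for all small $\varepsilon$ and $\mu$,
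\begin{align}
|d_j(t)|+|v_i(t)|\le C\varepsilon e^{-ct}, \label{unif}
\end{align}
and the same holds for the reduced system. The fast equation also gives $|\zeta(t)|\le C(e^{-ct/\mu}+\mu)$. By Gronwall's inequality, $\xi(t)$ converges to the reduced solution as $\mu\to0$. Dominated convergence in \eqref{X} yields
\begin{align}
\lim_{\mu\to0}3X(\varepsilon)=X_0(\varepsilon):=\int_0^\infty\big[\tilde f(\nu)-2\tilde f(\nu/2)\big]dt. \label{X0}
\end{align}

\emph{Step 2: expansion in $\varepsilon$.} The reduced solution starts from $d=\varepsilon(1,1,-2)$ and $Z=\nu=0$. By \eqref{lin}, $d(t)/\varepsilon\to(1,1,-2)e^{-\omega t}$ as $\varepsilon\to0$. Thus
\[
\varepsilon^{-s}\sum_j\tilde f(d_j(t))\to\kappa(2-2^s)e^{-s\omega t},
\]
and by \eqref{unif} the left side is bounded in modulus by $Ce^{-ct}$. Regard \eqref{red} as a linear system in $(Z,\nu)$ with zero initial state and input $\sum_j\tilde f(d_j)$. Its matrix is a constant Hurwitz matrix plus $O(\varepsilon)$, uniformly in $t$. It follows that $|\nu|\le C\varepsilon^se^{-ct}$ and $\varepsilon^{-s}\nu(t)\to\kappa(2-2^s)\nu_a(t)$, where $\nu_a$ has Laplace transform
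\[
\frac{az/3}{\big(z^2+\frac{a\beta}2(z+\omega)\big)(z+s\omega)}.
\]
By dominated convergence,
\begin{align}
\lim_{\varepsilon\to0}\varepsilon^{-s^2}X_0(\varepsilon)=\kappa^{s+1}(1-2^{1-s})(2-2^s)^s\int_0^\infty\nu_a^s\,dt. \label{lead}
\end{align}
Since $s$ is odd, the factor in front of the integral is negative, whatever the sign of $\kappa$.

\emph{Step 3: the sign of the integral.} As $a\to\infty$, one pole of the transform equals $-s\omega$, and the others tend to $-\omega$ and $-\infty$. The residues tend to $\frac{2s}{3\beta(s-1)}$, $-\frac2{3\beta(s-1)}$ and $-\frac2{3\beta}$, respectively. So $\int\nu_a^s$ tends to a positive multiple of $\int_0^\infty(se^{-st}-e^{-t})^sdt$. The substitution $u=se^{-(s-1)t}-1$ turns the latter into a positive multiple of
\[
\int_{-1}^{s-1}u^s(1+u)^{1/(s-1)}du.
\]
This is positive, because $u^s$ is odd, the weight is increasing, and $s-1\ge1$.

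\emph{Step 4: choice of parameters.} Fix $a$ so large that $\int\nu_a^s>0$. By \eqref{lead}, fix a small $\varepsilon_2$ with $X_0(\varepsilon_2)<0$. By \eqref{X0}, fix a large $m$ with $X(\varepsilon_2)<0$. For this $m$, \eqref{X} and \eqref{unif} give $(3+2\mu)X(\varepsilon)=3\mu\varepsilon+O(\varepsilon^3)$. So $X(\varepsilon_1)>0$ for small $\varepsilon_1$. \done

\begin{theorem}\label{th:NK}
Let Assumption~\ref{as2} hold with $\deg f>1$, and take $a,m$ from Lemma~\ref{lem:meet}. Use the graphs $\G_1,\G_2,\G_1,\G_3$ cyclically, each for a time $\tau$. For every sufficiently large $\tau$, system \eqref{NK} has a $4\tau$-periodic solution with $|x_1(0)|\ge2\varepsilon_1$.
\end{theorem}

\emph{Proof:} First let every phase run for infinite time, starting from rest with all followers at $-2\varepsilon$. The graph $\G_1$ moves agent $3$ to zero. Under $\G_2$ we have $v_2=-v_3$, so $x_2+x_3$ is constant and both agents end at $-\varepsilon$. The second use of $\G_1$ returns agent $3$ to zero. The positions are now $(0,\varepsilon,2\varepsilon,0)$ shifted by $-2\varepsilon$. Hence $\G_3$ takes all followers to $-2\varepsilon+X(\varepsilon)$.

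For finite $\tau$, use the coordinates $\varepsilon=-x_1/2$, $d$ and $v$ on the invariant subspace. Consider the compact convex set
\[
\Omega=\{\varepsilon_1\le\varepsilon\le\varepsilon_2,\ |d|\le\tau^{-2},\ |v|\le\tau^{-2}\},
\]
where $|v|$ is the Euclidean norm of all $N$ velocities. Suppose that a phase starts from bounded positions and from $v=O(\tau^{-2})$. By Lemma~\ref{lem:fixed},
\[
v(\tau)=\Pi v(0)+O(e^{-\lambda\tau}),\qquad x(\tau)=x(t_0)+O(e^{-\lambda t_0})+O(\tau^{-1})\quad(0\le t_0\le\tau).
\]
For fixed $t_0$, the state $x(t_0)$ is uniformly continuous in bounded initial data. Let $\tau\to\infty$ and then $t_0\to\infty$, in each of the four phases in turn. We find that the period map $(\varepsilon,d,v)\mapsto(\varepsilon',d',v')$ satisfies, uniformly on $\Omega$,
\[
\varepsilon'=\varepsilon-\tfrac12X(\varepsilon)+o(1),\qquad d'=O(e^{-\lambda\tau}),\qquad v'=\Pi_3\Pi_1\Pi_2\Pi_1v+O(e^{-\lambda\tau}),
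\]
where $\Pi_i$ is the projection of $\G_i$. The bound on $d'$ holds because $\G_3$ connects all followers.

If a product of orthogonal projections preserves the norm of a vector, then every factor fixes that vector. By joint connectivity, $\Pi_3\Pi_1\Pi_2\Pi_1$ thus has Euclidean operator norm less than one. So $|d'|,|v'|\le\tau^{-2}$ for large $\tau$.

Let $\pi$ be the nearest-point map onto $[\varepsilon_1,\varepsilon_2]$. By Brouwer's theorem, the map $(\varepsilon,d,v)\mapsto(\pi(2\varepsilon-\varepsilon'),d',v')$ has a fixed point in $\Omega$. For large $\tau$, Lemma~\ref{lem:meet} gives $2\varepsilon-\varepsilon'>\varepsilon$ at $\varepsilon=\varepsilon_1$ and $2\varepsilon-\varepsilon'<\varepsilon$ at $\varepsilon=\varepsilon_2$. The fixed point therefore has $\varepsilon_1<\varepsilon<\varepsilon_2$, which forces $\varepsilon'=\varepsilon$. So it is a fixed point of the period map. \done

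\begin{corollary}\label{cor:NK}
Under Assumption~\ref{as2}, system \eqref{NK} achieves consensus under slow switching if and only if $f$ and $h$ are both linear.
\end{corollary}

\emph{Proof:} Theorem~\ref{th:NK} excludes $p>1$. If $f(u)=\alpha u$, the variable $x/\alpha$ turns \eqref{NK} into \eqref{DI} with position coupling $\alpha^2u$. Corollary~\ref{cor:DI} then applies. \done

\begin{remark}
Every pair in Assumption~\ref{as2} satisfies Assumption~3 of \cite{ZWW}, with $V=U$, $q(u)=u$ and $\Psi=(\min f')(\min h')$ in the notation of that paper. Hence Theorem~2 of \cite{ZWW} does not hold as stated, even if a lower bound on the dwell time is added. The first-order results of \cite{ZWW} are not affected by this argument. Theorem~\ref{th:NK} also applies in $\mathbb{R}^n$ if $f$ and $h$ map a common line through the origin into itself and their restrictions satisfy its hypotheses.
\end{remark}

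\section{Examples}
\label{sec:ex}

We first check Assumption~\ref{as1} for the planar couplings synthesized in \cite{ZWW}:
\begin{align*}
h_1(a)&=\begin{bmatrix}5.1181a_1^3+0.0737a_1a_2^2+5.2307a_1-0.0002a_2\\5.6633a_2^3+0.0737a_1^2a_2+6.3900a_2-0.0002a_1\end{bmatrix},\\
h_2(a)&=\begin{bmatrix}9.5154a_1^3+1.7914a_1a_2^2+6.0926a_1\\9.4734a_2^3+1.6446a_1^2a_2+5.5437a_2\end{bmatrix}.
\end{align*}
The map $h_1$ is odd and has a symmetric Jacobian, and $a^\top h_1(a)\ge5|a|^2+2.5|a|^4$. The mixed term of $d^\top\partial h_2(a)d$ is
\[
6.872\,a_1a_2d_1d_2\ge-3.436\,(a_1^2d_1^2+a_2^2d_2^2),
\]
so $d^\top\partial h_2(a)d\ge(5.5+1.6|a|^2)|d|^2$. By Remark~\ref{rem:sos}, Assumption~\ref{as1} holds with $p=r=3$. When applied to double integrators, these couplings therefore give global consensus under \eqref{dwell}, for any finite family of graphs and any constant leader velocity. With the gain of Remark~\ref{rem:gain}, they do so on any prescribed class $\cS(\tau,T)$.

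The following table applies Corollaries~\ref{cor:DI} and~\ref{cor:NK} to scalar couplings. It records whether consensus is achieved under slow switching. All six pairs have the same linearization at the origin.
\begin{center}
\begin{tabular}{ccll}
\hline
$f(u)$ & $h(u)$ & System \eqref{DI} & System \eqref{NK}\\
\hline
$u$ & $u$ & yes & yes\\
$u$ & $u+u^3$ & no & no\\
$u+u^3$ & $u$ & no; unbounded solutions for every $\tau$ & no\\
$u+u^3$ & $u+u^3$ & yes & no\\
$u+u^3$ & $u+u^5$ & no & no\\
$u+u^5$ & $u+u^3$ & yes; ultimately bounded for every $\tau$ & no\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:con}

For double integrators whose polynomial couplings satisfy Assumption~\ref{as1}, consensus under slow jointly connected switching depends only on the two degrees. It holds exactly when $1<r\le p$ or $p=r=1$, and the worst-case dwell time is logarithmic in the connectivity window. An SOS design in this class can therefore fix the degrees by this rule and then impose the convex constraints of Remark~\ref{rem:sos}. When the position coupling also enters the kinematics, scalar couplings with positive derivatives succeed only if both are linear. We have not treated directed graphs, degenerate couplings, or system \eqref{NK} with vector couplings that have no invariant line.

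\end{document}
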